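# Multiplicative Updates on Inseparable Data

Claude

*Autonomous unpublished manuscript*

**The multiplicative updates of Sha, Lin, Saul, and Lee train a hard margin classifier without checking that one exists. In this article, we ask what they learn when it does not. We prove that on convex problems, bounded below or not, the coefficients acquire a limiting velocity and the classifier converges. The velocity is a Karush-Kuhn-Tucker point of a second quadratic program, which is built from the elementwise absolute value of the original matrix and is generally nonconvex. The classifier lexicographically minimizes a list of weighted hinge losses, and the positive losses are the growth exponents of the coefficients. For nonnegative kernels, the limit is a soft margin classifier that does not depend on the initialization. In general, eight points in the plane can yield two opposite classifiers, each from an open set of initializations, and computing the limit is CLS-hard.**

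## 1 Introduction

Learning algorithms are often run on data that violate the assumptions under which they were derived. A common example is hard margin classification of data that are not linearly separable. The dual of this task is a problem in nonnegative quadratic programming (NQP):

$$\text{minimize } F(v)=\tfrac12v^TAv+b^Tv\quad\text{subject to } v\ge0. \tag{1.1}$$

Here $A=X^TX$, and $X$ has columns $x_1,\dots,x_n\in\mathbb R^D$. In classification, $x_i$ is the $i$th example times its label, $b=-\mathbf 1$, and the classifier is $w=Xv$. If the data are inseparable, then $F$ is unbounded below.

For additive updates, divergence of this kind is well understood. The iterates of a nonexpansive map on a closed convex set escape with a velocity that does not depend on where they start (Pazy, 1971). Splitting methods use this fact to detect infeasibility (Banjac, Goulart, Stellato, & Boyd, 2019). For gradient descent and its accelerated form, the direction of escape solves a convex minimum norm problem (Hirai & Sakabe, 2024; Sakabe, 2026).

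A second line of work shows that the weights stay bounded on inconsistent data, though they need not converge. It includes the perceptron cycling theorem (Block & Levin, 1970) and results on products of projections (Aharoni, Duchet, & Wajnryb, 1984; Meshulam, 1996; Reem & Censor, 2026).

Sha, Lin, Saul, and Lee (2007) solved equation 1.1 by multiplicative updates that treat the positive and negative elements of $A$ separately. They proved convergence for positive definite $A$. Analyses of these and related updates (Sha, Saul, & Lee, 2003; Brand, Shilpiekandula, Yao, & Bortoff, 2011; Xiao & Chen, 2014) concern the approach to a minimizer. Yet the updates remain well defined when there is none, and they produce a classifier at every iteration. To our knowledge, it has not been asked what this classifier becomes.

In this article, we answer the question without any assumption of rank or general position. The answer differs from that for additive updates: although equation 1.1 is convex, the divergence is governed by a nonconvex program. Section 2 describes this program and the classifier it determines. Section 3 proves convergence, ending with the main result, theorem 3. Section 4 gives consequences for classification, and section 5 discusses what remains open.

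## 2 Algorithm

**2.1 Updates for NQP.** Write $A=A^+-A^-$ for the elementwise positive and negative parts of $A$, and let $B=A^++A^-$, so that $B_{ij}=|A_{ij}|$. With $a=A^+v$ and $c=A^-v$, the update of Sha et al. (2007) is

$$v_i'=m_iv_i,\qquad m_i=\frac{-b_i+\sqrt{b_i^2+4a_ic_i}}{2a_i}. \tag{2.1}$$

We assume that each $x_i\ne0$. Following their section 3.2.2, we also assume that row $i$ of $A$ has a negative element whenever $b_i\ge0$. This keeps positive vectors positive, and it is vacuous in classification. We write $v^1,v^2,\dots$ for the iterates from a positive vector, and set $w^t=Xv^t$. The gradient of $F$ at $v$ is $g(Xv)$, where $g(w)=X^Tw+b$.

The multiplier is the unique positive solution of

$$a_im_i+b_i-c_i/m_i=0. \tag{2.2}$$

Hence $-g_i=a_i(m_i-1)+c_i(1-1/m_i)$, and the two terms on the right never have opposite signs. With $\sigma_i=a_i+c_i/m_i$, it follows that

$$v_i'-v_i=-\frac{v_i}{\sigma_i}g_i,\qquad \sigma_i\ge A_{ii}v_i,\qquad|\sigma_i-(Bv)_i|\le|g_i|. \tag{2.3}$$

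**2.2 Fixed Points at Infinity.** If $v^t\approx td$, then equation 2.3 suggests that $g_i=-(Bd)_i$ wherever $d_i>0$. This motivates the *horizon problem*:

$$\text{minimize } H(d)=\tfrac12d^TBd+b^Td\quad\text{over } \mathcal N=\{d\ge0: Xd=0\}. \tag{2.4}$$

A vector $d\in\mathcal N$ is a Karush-Kuhn-Tucker (KKT) point of this problem, with multiplier $w$, if

$$\lambda=Bd+g(w)\ge0,\qquad\lambda^Td=0. \tag{2.5}$$

The matrix $B$ need not be positive semidefinite.

**2.3 Weighted Hinge Losses.** Equation 2.5 may leave $w$ undetermined, so we need a selection rule. Let $\rho=Bd$ and $J=\{i:\rho_i>0\}$, and define

$$\alpha_i(w)=-g_i(w)/\rho_i\qquad(i\in J). \tag{2.6}$$

Call $w$ *admissible* if $g_i(w)\ge0$ for all $i\notin J$. Its *losses* are the numbers $\max(\alpha_i(w),0)$, and its *profile* is the list of losses in decreasing order. In classification, the losses are hinge losses divided by $\rho_i$.

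The *nucleolus* $W(d)$ is the admissible vector with the lexicographically smallest profile, with ties broken by smallest norm. We borrow the name from the analogous construction in game theory (Schmeidler, 1969). For the vectors $d$ that arise here, its existence and uniqueness are part of theorem 3.

## 3 Convergence Analysis

Dividing $x_i$ and $b_i$ by $\|x_i\|$, and multiplying $v_i$ and $d_i$ by $\|x_i\|$, changes none of $m_i$, $w$, $H$, or $\alpha_i$. We therefore assume in this section that $\|x_i\|=1$. The letters $C$ and $\kappa$ denote positive constants that are independent of $t$ and may change between formulas.

**3.1 Boundedness.** We begin with two estimates of the decrease in one step. Neither requires convexity.

**Lemma 1.** *Let $A$ be any symmetric matrix with positive diagonal, let $g=Av+b$, and let $\Lambda\ge\max_i\max(a_i+4c_i,\,2|g_i|)$. Then*

$$F(v)-F(v')\ge\max\Big\{\frac12\sum_iA_{ii}(v_i'-v_i)^2,\ \frac1{2\Lambda}\sum_iv_ig_i^2\Big\}.$$

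**Proof.** Theorem 1 of Sha et al. (2007), whose proof uses only symmetry, states that for positive $\mu$,

$$F(\mu_1v_1,\dots,\mu_nv_n)-F(v)\le\sum_iv_iG_i(\mu_i),$$

where $G_i(\mu)=\frac{a_i}2(\mu^2-1)+b_i(\mu-1)-c_i\log\mu$. The function $G_i$ is minimized at $m_i$, with $G_i(1)=0$ and $G_i'(1)=g_i$. The first bound follows from $G_i''\ge a_i\ge A_{ii}v_i$. For the second, $G_i''\le\Lambda$ on $[\frac12,\infty)$, so $G_i(m_i)\le G_i(1-g_i/\Lambda)\le-g_i^2/(2\Lambda)$. ∎

The next lemma modifies $\frac12\|w\|^2$ so that descent tolerates small errors in the gradient. Its use of a hierarchy of scales, indexed by dimension, is in the spirit of the boundedness theorems cited in section 1.

**Lemma 2.** *There is a constant $K$, depending only on $X$, with the following property. Let $\ell(w)=X^Tw+h$. For all sufficiently small $\epsilon>0$, and for all $\epsilon>0$ if $h=0$, there is a convex function $\Psi$ with $0\le2\Psi(w)-\|w\|^2\le K^2\epsilon^2$ such that the conditions*

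1. *$\delta_i\ell_i(w)\le0$ whenever $|\ell_i(w)|\ge\epsilon$,*
2. *$\ell(w)^T\delta+\frac12\|X\delta\|^2\le\epsilon^2-\frac14\|\delta\|^2$*

*imply*

$$\Psi(w+X\delta)-\Psi(w)+h^T\delta\le-\epsilon\sum_{i:\,|\ell_i(w)|\ge K\epsilon}|\delta_i|. \tag{3.1}$$

**Proof.** A *flat* is a nonempty intersection of hyperplanes $\{\ell_i=0\}$, including the whole space. Let $s$ be the least nonzero length of the projection of an $x_i$ onto the orthogonal complement of a set of columns of $X$. Choose $R>1$ with $s\sqrt{R^2-1}\ge10n$, and put $K=10nR^D$. We require that $K\epsilon\le|\ell_i|$ on any flat where $\ell_i$ is a nonzero constant. There are no such flats if $h=0$.

Set $r_L=\epsilon R^{\operatorname{codim}L}$, and define the following maximum over flats:

$$\Psi(w)=\tfrac12\max_L\{\|w\|^2-\operatorname{dist}(w,L)^2+r_L^2\}=\max_L\max_{y\in L}\{y^Tw-\tfrac12\|y\|^2+\tfrac12r_L^2\}.$$

The first expression gives the bounds on $\Psi$, and the second gives convexity. Let $L$ attain the maximum at $w'=w+X\delta$. Write $r=r_L$, and let $\hat w$ be the projection of $w'$ onto $L$. Then $\hat w$ is a subgradient of $\Psi$ at $w'$. Comparing $L$ with the whole space shows that $\|w'-\hat w\|\le r$.

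We claim that for each $i$,

$$\ell_i(\hat w)=0\quad\text{or}\quad|\ell_i(\hat w)|\ge10nr. \tag{3.2}$$

If $\ell_i$ is constant on $L$, this follows from the requirement on $\epsilon$. Otherwise $L'=L\cap\{\ell_i=0\}$ is a flat whose codimension is one greater. By maximality of $L$,

$$\operatorname{dist}(\hat w,L')^2=\operatorname{dist}(w',L')^2-\operatorname{dist}(w',L)^2\ge(R^2-1)r^2.$$

Since $|\ell_i(\hat w)|\ge s\operatorname{dist}(\hat w,L')$, the claim follows.

Suppose first that $\|\delta\|\ge8\sqrt n\,r$. By condition 2, the left side of equation 3.1 is at most

$$\tfrac12r^2+\epsilon^2-\tfrac14\|\delta\|^2\le-\tfrac18\|\delta\|^2\le-\epsilon\|\delta\|_1.$$

Suppose instead that $\|\delta\|<8\sqrt n\,r$, so that $\|w-\hat w\|\le9nr$. By the subgradient inequality, the left side of equation 3.1 is at most $\sum_i\delta_i\ell_i(\hat w)$. If $\ell_i(\hat w)=0$, then $|\ell_i(w)|<K\epsilon$. Otherwise, by equation 3.2, $\ell_i(w)$ has the sign of $\ell_i(\hat w)$ and magnitude at least $\epsilon$. Condition 1 then gives $\delta_i\ell_i(\hat w)\le-\epsilon|\delta_i|$. ∎

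**Lemma 3.** *The sequences $w^t$, $v^{t+1}-v^t$, and $v^t/t$ are bounded.*

**Proof.** Apply lemma 2 with $h=0$, $\epsilon>\|b\|$, and $\delta=v^{t+1}-v^t$. Condition 1 follows from equation 2.3. By lemma 1, the left side of condition 2 is at most $-b^T\delta-\frac12\|\delta\|^2\le\|b\|^2-\frac14\|\delta\|^2$. Thus $\Psi(w^t)$ is nonincreasing, and $\|w^t\|^2\le\|w^1\|^2+K^2\epsilon^2$. Finally, equation 2.3 gives $|\delta_i|\le|g_i(w^t)|$. ∎

**3.2 Convergence of the Velocity.** Let $u^t=v^t/t$. The rescaled iterates are themselves generated by multiplicative updates, applied to a penalized form of the horizon problem.

**Lemma 4.** *The vector $u^{t+1}$ is obtained from $u^t$ by equation 2.1 with $A$ replaced by $A_t=(t+1)A^+-\frac{t^2}{t+1}A^-$. The corresponding objective function is*

$$F_t(u)=H(u)+\frac t2\|Xu\|^2-\frac{u^TA^-u}{2(t+1)}. \tag{3.3}$$

**Proof.** The ratio $u_i^{t+1}/u_i^t$ is $\mu_i=tm_i/(t+1)$. Equation 2.2 becomes $(A_t^+u^t)_i\,\mu_i+b_i-(A_t^-u^t)_i/\mu_i=0$. Equation 3.3 follows from $A_t=tA+B-A^-/(t+1)$. ∎

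**Theorem 1.** *The sequence $u^t$ converges to a vector $d\in\mathcal N$.*

**Proof.** Let $E_t=F_t(u^t)$ and $\Gamma_t=\sum_iu_i^t(\partial_iF_t(u^t))^2$. Since $Xu^t=w^t/t$, lemma 3 gives

$$E_t=H(u^t)+O(1/t),\qquad\nabla F_t(u^t)=Bu^t+g(w^t)+O(1/t). \tag{3.4}$$

It also gives $F_{t+1}(u^{t+1})-F_t(u^{t+1})=O(t^{-2})$. Applying lemma 1 to $A_t$, with $\Lambda=O(t)$, we obtain

$$E_t-E_{t+1}\ge\kappa\big(t\|u^{t+1}-u^t\|^2+\Gamma_t/t\big)-Ct^{-2}. \tag{3.5}$$

For a large constant $C_1$, the bounded sequence $E_t+C_1/t$ therefore decreases to a limit $E$. Moreover, $V_t=E_t+C_1/t-E>0$ satisfies

$$V_t-V_{t+1}\ge\kappa\big(t\|u^{t+1}-u^t\|^2+\Gamma_t/t+t^{-2}\big). \tag{3.6}$$

Substitute $u_i=p_i^2$ into $H(u)+w^TXu$ to obtain a polynomial $\mathcal L(p,w)$. Along the bounded sequence $(\sqrt{u^t},w^t)$, equation 3.4 gives $\mathcal L-E=V_t+O(1/t)$ and $\|\nabla\mathcal L\|^2\le C(\Gamma_t+t^{-2})$. Łojasiewicz's inequality (see the appendix) supplies $\vartheta\in[\frac12,1)$ such that for large $t$,

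$$V_t^{2\vartheta}\le C(\Gamma_t+1/t)\le C't(V_t-V_{t+1}).$$

By concavity and equation 3.6,

$$V_t^{1-\vartheta}-V_{t+1}^{1-\vartheta}\ge(1-\vartheta)\frac{V_t-V_{t+1}}{V_t^\vartheta}\ge\kappa\sqrt{\frac{V_t-V_{t+1}}t}\ge\kappa'\|u^{t+1}-u^t\|.$$

The left side telescopes, so $u^t$ converges. The limit lies in $\mathcal N$ because $Xu^t\to0$. ∎

From now on, $\rho$ and $J$ are defined from this limit. By equation 2.3, $\sigma_i^t/t\to\rho_i$.

**3.3 Convergence of the Classifier.**

*3.3.1 Outline of the Proof.* Theorem 1 does not control $w^t$, since coefficients outside the support of $d$ may also diverge, at several different rates. We split each step into a part that accounts for this growth and a remainder to which lemma 2 applies. This lets us establish the growth exponents one at a time, from largest to smallest. Once all are known, the remainder is small enough to force convergence.

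For $\gamma\in[0,1]$, $t\ge2$, and $y\ge0$, define

$$\phi_t(y)=\max\{\gamma,\ \log y/\log t\},$$

with $\phi_t(0)=\gamma$. Because $s|\log s|$ is bounded on $(0,C]$,

$$y\,|\phi_t(y)-\phi_t(y')|=O(y'/\log t)\quad\text{when }0\le y\le Cy'. \tag{3.7}$$

Call $\gamma$ *settled* if $\gamma_i=\lim_t\phi_t(v_i^t)$ exists for every $i\in J$. In that case, put $h_i=b_i+\gamma_i\rho_i$ for $i\in J$ and $h_i=b_i$ otherwise, and let $\ell(w)=X^Tw+h$.

*3.3.2 Removing the Growth.*

**Lemma 5.** *If $\gamma$ is settled, there is a decomposition $v^{t+1}-v^t=\zeta^t/t+\delta^t$ with $X\zeta^t=\gamma w^t$, $\zeta^t/t\to d$, and*

$$\zeta_i^t=v_i^t\big(\phi_t(v_i^t)+o(1)\big),\qquad\delta_i^t=-\frac{v_i^t}{\sigma_i^t}\big(\ell_i(w^t)+o(1)\big). \tag{3.8}$$

*Let $S_t(\eta)$ be the sum of $|\delta_i^t|$ over all $i$ with $|\ell_i(w^t)|\ge\eta$.*

- *If $\gamma>0$, there is $\gamma'\in(0,\gamma)$ such that $\sum_{s\le t}S_s(\eta)=O(t^{\gamma'})$ for every $\eta>0$.*
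- *If $\gamma=0$, then $\sum_tS_t(\eta)<\infty$ for every $\eta>0$.*

**Proof.** *Step 1: The decomposition.* Fix finitely many generators $z_k$ of the cone $\mathcal N$. The polyhedron $\{v\ge0:Xv=w^t\}$ is the sum of $\mathcal N$ and the convex hull of its vertices. The vertices are supported on linearly independent columns, so they have norm $O(\|w^t\|)$. We can therefore write

$$v^t=\sum_k\theta_kz_k+e,\qquad\theta_k\ge0,\quad e\ge0,\quad e=O(1),$$

where $\theta_k$ and $e$ depend on $t$. Define

$$\zeta^t=\sum_k\phi_t(\theta_k)\theta_kz_k+\gamma e.$$

Then $X\zeta^t=\gamma w^t$. The first formula in equation 3.8 follows from equation 3.7, since $\theta_k(z_k)_i\le v_i^t$, $e_i\le v_i^t$, and $\phi_t(e_i)\to\gamma$. The second follows from equation 2.3 and $\sigma_i^t/t\to\rho_i$. Since $\phi_t(v_i^t)$ is bounded and tends to 1 when $d_i>0$, we also have $\zeta^t/t\to d$.

*Step 2: A descent inequality.* Fix a small $\epsilon$. Condition 1 of lemma 2 holds for $(w^t,\delta^t)$ when $t$ is large, by equation 3.8. For condition 2, note that

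$$(t+1)(u^{t+1}-u^t)=v^{t+1}-v^t-u^t=\delta^t+o(1).$$

Multiply the first bound of lemma 1 for $F_t$ by $t+1$, and use $A_t/(t+1)\to A$. This gives

$$(g(w^t)+\rho)^T\delta^t+\tfrac12\|X\delta^t\|^2\le-\tfrac12\|\delta^t\|^2+o(1).$$

We have $g_i+\rho_i=\ell_i$ unless $d_i=0<\rho_i$. In that case $v_i^t/\sigma_i^t\to0$, so $\delta_i^t\to0$. Hence condition 2 also holds for large $t$.

Let $M_t=\Psi(w^t)+h^Tv^t$. Since $\Psi$ is Lipschitz on bounded sets, lemma 2 yields

$$M_{t+1}-M_t\le(h^T\zeta^t+C\gamma)/t-\epsilon S_t(K\epsilon).$$

Put $q_t=\sum_k\theta_kh^Tz_k$. Let $\Theta_t$ be the largest $\theta_k$ with $h^Tz_k\ne0$, or zero if there is none. Then $M_t=q_t+O(1)$ and $|q_t|\le C\Theta_t$. Use equation 3.7 to replace $\phi_t(\theta_k)$ first by $\phi_t(\Theta_t)$ and then by $\phi_t(|q_t|)$. We obtain

$$h^T\zeta^t=\phi_t(|q_t|)q_t+O(\Theta_t/\log t)+\gamma h^Te.$$

For the generator attaining $\Theta_t$, we have $z_k^T\ell(w^t)=h^Tz_k\ne0$. So some $i$ in its support has $|\ell_i(w^t)|\ge\eta_0$, where $\eta_0>0$ depends only on $h$ and the generators. This index has $v_i^t\ge\kappa\Theta_t$ and $\sigma_i^t=O(t)$. Thus, if $K\epsilon\le\eta_0$ and $t$ is large,

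$$tS_t(K\epsilon)\ge\kappa\Theta_t\ge\kappa'|q_t|. \tag{3.9}$$

The error $O(\Theta_t/\log t)$ can now be absorbed, giving

$$M_{t+1}-M_t\le\frac{\phi_t(|q_t|)q_t+C\gamma}t-\frac\epsilon2S_t(K\epsilon). \tag{3.10}$$

*Step 3: The size of $q_t$.* We have $M_t=O(t)$, and on this range the functions $y\mapsto\phi_t(|y|)y$ are uniformly Lipschitz. Equations 3.9 and 3.10 therefore give constants $C$ and $\kappa$, fixed for this step, such that for large $t$,

$$t(M_{t+1}-M_t)\le\phi_t(|M_t|)M_t-2\kappa|M_t|+C.$$

Suppose that $M_t\le-C/\kappa$ at some large time. From then on, $Y_t=-M_t$ satisfies $Y_{t+1}\ge Y_t\big(1+(\phi_t(Y_t)+\kappa)/t\big)$. The finite number $\nu=\liminf\log Y_t/\log t$ would then satisfy $\nu\ge\nu+\kappa$. So $M_t$, and with it $q_t$, is bounded below.

For an upper bound, take $Y_t=\max(M_t,1+C/\kappa)$. When $M_t<C/\kappa$, we have $M_{t+1}\le M_t+O(1/t)$. Hence, for all large $t$,

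$$Y_{t+1}\le Y_t\big(1+\max\{\phi_t(Y_t)-\kappa,0\}/t\big).$$

Now $\nu=\limsup\log Y_t/\log t$ satisfies $\nu\le\max\{\gamma-\kappa,\nu-\kappa,0\}$. It follows that $\nu\le\max\{\gamma-\kappa,0\}$.

*Step 4: Summation.* The sequence $q_t$ does not depend on $\epsilon$, so the bounds from step 3 can be used in equation 3.10 for every small $\epsilon$. If $\gamma>0$, they give $q_t=O(t^{\gamma'})$ for some $\gamma'\in(0,\gamma)$, and summing equation 3.10 proves the claim. If $\gamma=0$, they give $\phi_t(|q_t|)\to0$. By equations 3.9 and 3.10, eventually $M_{t+1}-M_t\le-\frac\epsilon4S_t(K\epsilon)$. Since $M_t$ is bounded below, the series converges. ∎

*3.3.3 Growth Exponents.*

**Lemma 6.** *The value $\gamma=0$ is settled.*

**Proof.** Let $\beta_i^t=\log v_i^t/\log t$, and suppose the lemma fails. Among the $i\in J$ for which $\max(\beta_i^t,0)$ has no limit, choose one maximizing $\gamma=\limsup_t\beta_i^t$. Then $0<\gamma\le1$, this $\gamma$ is settled, and $\gamma_i=\gamma$.

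Apply lemma 5. Choose $\nu\in(\gamma',\gamma)$ and $0<\eta<\rho_i(\gamma-\nu)$. By equation 3.8, for large $t$,

$$v_i^{t+1}\ge(1+\nu/t)v_i^t-S_t(\eta).$$

Since $(1+1/t)^\nu\le1+\nu/t$, the sequence $v_i^t/t^\nu$ decreases by at most $S_t(\eta)/t^\nu$ at step $t$. These amounts are summable because $\nu>\gamma'$. The sequence is unbounded because $\nu<\gamma$, so it tends to infinity. Letting $\nu\uparrow\gamma$ shows that $\beta_i^t\to\gamma$, a contradiction. ∎

*3.3.4 Accumulation Points.*

**Theorem 2.** *The sequence $w^t$ converges, and $v^{t+1}-v^t\to d$.*

**Proof.** Use lemma 5 with $\gamma=0$, so that $w^{t+1}-w^t=X\delta^t$. As $v_i^t\le\sigma_i^t$, we have $|\delta_i^t|\le S_t(\eta)+\eta+o(1)$ for every $\eta>0$. Thus $\delta^t\to0$, which proves the second statement.

Let $Z(w)=\{i:\ell_i(w)=0\}$, and choose an accumulation point $\bar w$ of $w^t$ minimizing $|Z(\bar w)|$. Let $U$ be the span of the $x_i$ with $i\in Z(\bar w)$. Suppose that $w^t$ does not converge to $\bar w$. Then for a small $\eta$, the sequence is infinitely often outside the closed $\eta$-ball around $\bar w$, and $|\ell_i|\ge\eta$ on this ball for every $i\notin Z(\bar w)$.

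Take times $s_k\to\infty$ with $w^{s_k}\to\bar w$, and let $t_k$ be the first exit from the ball after $s_k$. The steps tend to zero, so a subsequence of $w^{t_k}$ converges to a point $\tilde w$ on the boundary. The component of $w^{t_k}-w^{s_k}$ orthogonal to $U$ has norm at most $\sum_{t\ge s_k}S_t(\eta)\to0$. Hence $\tilde w-\bar w\in U$.

On the other hand, $Z(\tilde w)\subseteq Z(\bar w)$, and equality holds by minimality. Hence $\tilde w-\bar w\perp U$. This forces $\tilde w=\bar w$, a contradiction. ∎

*3.3.5 Identification of the Limit.* We now reach the main result. The comparison of profiles in its proof follows the idea of Kohlberg's (1971) criterion for the nucleolus.

**Theorem 3.** *From every positive initial vector, the limits $d=\lim(v^{t+1}-v^t)$ and $w^\infty=\lim Xv^t$ exist, and they have the following properties.*

1. *The velocity $d$ is a KKT point of the horizon problem, with multiplier $w^\infty$.*
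2. *$F(v^t)/t\to-d^TBd$, and $d=0$ if and only if $F$ is bounded below on the orthant.*
3. *For every $i\in J$, $v_i^t=t^{\alpha_i(w^\infty)+o(1)}$.*
4. *The classifier $w^\infty$ is the nucleolus $W(d)$.*

**Proof.** The limits exist by theorem 2. Write $g_i=g_i(w^\infty)$ and $\alpha_i=\alpha_i(w^\infty)$. By equation 2.3,

$$t(m_i^t-1)=-\frac{g_i(w^t)}{\sigma_i^t/t}.$$

For $i\in J$, this tends to $\alpha_i$, which proves part 3. Since $v^t/t\to d$, we have $\alpha_i\le1$, with equality if $d_i>0$.

For $i\notin J$, we have $d_i\le\rho_i=0$. If $g_i<0$, then $t(m_i^t-1)\to+\infty$, contradicting $v^t=O(t)$. If $g_i>0$, then $t(m_i^t-1)\to-\infty$, so $v_i^t\to0$. This proves part 1 and shows that $w^\infty$ is admissible.

By equation 2.5, $F(v^t)/t\to b^Td=-d^TBd$, which is negative if $d\ne0$. If $d=0$, then $g\ge0$, so $F(v)\ge\frac12\|Xv\|^2-(w^\infty)^TXv\ge-\frac12\|w^\infty\|^2$ for $v\ge0$. This proves part 2.

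For part 4, let $w=w^\infty+\omega$ be admissible, with $\omega\ne0$. Consider the convergent sequence

$$\omega^Tw^t=\sum_iv_i^t\,x_i^T\omega. \tag{3.11}$$

Terms with $g_i>0$ tend to zero. Terms with $i\notin J$ and $g_i=0$ are nonnegative, by admissibility. Let $T=\{i\in J:\alpha_i>0,\ x_i^T\omega\ne0\}$.

Suppose that $T$ is nonempty, and let $\tau=\max_T\alpha_i$. If every index of $T$ attaining $\tau$ had $x_i^T\omega>0$, then equation 3.11 would diverge, by part 3. So one of them has $\alpha_i(w)>\tau$. All losses of $w^\infty$ above $\tau$ are unchanged at $w$. Hence $w$ has a strictly larger profile.

Suppose that $T$ is empty. Then all positive losses of $w^\infty$ are unchanged at $w$. Either $w$ has an additional positive loss, and so a larger profile, or $x_i^T\omega\ge0$ whenever $g_i=0$. In the latter case the profiles agree, and equation 3.11 gives $\omega^Tw^\infty\ge0$. Hence $\|w\|>\|w^\infty\|$. ∎

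For separable data, $J$ is empty and $W(0)$ is the maximum margin classifier. For inseparable data, part 3 replaces the geometric decay of nonsupport vectors (Sha et al., 2003) by power laws, whose exponents can have either sign.

**3.4 Local Minimizers.** The nonconvexity of the horizon problem is visible in the dynamics.

**Theorem 4.** *Every strict local minimizer $d^*$ of the horizon problem is the velocity for a nonempty open set of initial vectors.*

**Proof.** Choose $\eta$ so that $H>H(d^*)$ at all other points of $\mathcal N$ within distance $2\eta$ of $d^*$. Number the iterations from a large time $t_0$, and start anywhere in $t_0d^*+(0,1)^n$. Renumbering does not affect the velocity.

The vectors $w^{t_0}$ and $u^{t_0}$ are bounded independently of $t_0$, so the bounds in lemma 3 and equations 3.4 and 3.5 hold uniformly. Summing equation 3.5, we find for all $t\ge t_0$ that

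$$H(u^t)\le H(d^*)+C/t_0,\qquad\|Xu^t\|\le C/t_0,\qquad\|u^{t+1}-u^t\|\le C/t_0.$$

For large $t_0$, compactness shows that no $u\ge0$ with $\eta\le\|u-d^*\|\le2\eta$ satisfies the first two inequalities. The third prevents a jump across this shell. Hence $d$ is a KKT point within $\eta$ of $d^*$, with $H(d)\le H(d^*)+C/t_0$.

Two KKT points $d,d'$ with the same support satisfy $H(d')-H(d)=\frac12(\lambda+\lambda')^T(d'-d)=0$. So $H$ takes finitely many values at KKT points. For large $t_0$, it follows that $H(d)\le H(d^*)$, and therefore $d=d^*$. ∎

## 4 Applications

In this section, we apply the theorems to classification, where $b=-\mathbf 1$.

**4.1 Nonnegative Kernels.** Let $x_i=y_i\varphi_i$, with labels $y_i=\pm1$, and suppose that $\varphi_i^T\varphi_j\ge0$ for all $i,j$. This covers nonnegative features and polynomial kernels of even degree. Then $B$ is the unlabeled kernel matrix, and $\rho_i=\xi^T\varphi_i$ with $\xi=\sum_id_i\varphi_i$. Equation 2.5 and the condition $d\in\mathcal N$ are exactly the optimality conditions of the convex problem

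$$\min_{w,\xi}\ \tfrac12\|\xi\|^2\quad\text{subject to}\quad y_iw^T\varphi_i\ge1-\xi^T\varphi_i. \tag{4.1}$$

The optimal $\xi$ is unique. Hence $\rho$, and by theorem 3 the classifier, is independent of the initialization.

The hard margin updates thus introduce slack variables of their own, and model them by a function in the same feature space. Equation 4.1 resembles the SVM+ model of Vapnik and Vashist (2009), which uses such slack functions by design.

**4.2 Dependence on the Initialization.** When the kernel takes both signs, uniqueness fails already in the plane.

**Theorem 5.** *Given $\omega_1,\dots,\omega_N\in\mathbb R^2$, there are $s>0$ and a set of $4N$ examples in the plane such that each $s\omega_j$ is the limiting classifier for a nonempty open set of initial vectors.*

**Proof.** Group $j$ consists of the examples $e/(1+s\omega_j^Te)$, where $e$ runs over the unit vectors at angles $\frac\pi2(l+j/N)$, $l=0,1,2,3$. After the normalization of section 3, the columns are the vectors $e$, with $b_e=-1-s\omega_j^Te$.

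Let $d$ equal $\frac12$ on group $j$ and zero elsewhere. Then $(Bd)_e$ is the $\ell_1$ norm of $e$ in the orthonormal frame of group $j$. It equals 1 on that group and exceeds 1 on the others. For $w=s\omega_j$ and small $s$, the vector $\lambda$ of equation 2.5 thus vanishes on group $j$ and is positive elsewhere.

Split a feasible displacement as $p=p'+p''$, with $p'$ supported on group $j$ and $p''\ge0$ supported off it. We have $p'^TBp'=2\|p'\|^2-\|Xp'\|^2$ and $Xp'=-Xp''$. Therefore

$$H(d+p)-H(d)=\lambda^Tp''+\tfrac12p^TBp\ge\|p'\|^2+(\kappa-C\|p\|)\|p''\|.$$

So $d$ is a strict local minimizer, and theorem 4 applies. Its multiplier is unique because group $j$ spans the plane. ∎

Taking $\omega_2=-\omega_1\ne0$ gives eight examples on which the updates stably learn either of two exactly opposite classifiers.

**4.3 Predicting the Classifier.** The class CLS captures the complexity of continuous local search. Ghosh and Hollender (2024, theorem 3) proved that finding an $\epsilon$-approximate KKT point of $\frac12\pi^TQ\pi$ on the probability simplex is CLS-complete, for symmetric rational $Q$ and $\epsilon$ given in binary. We embed this problem in the horizon problem.

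**Theorem 6.** *Given a rational positive semidefinite matrix $A$ and an accuracy $\epsilon$ in binary, it is CLS-hard to approximate within $\epsilon$ the limiting margins $\lim Av^t$ of the updates with $b=-\mathbf 1$ and $v^1=\mathbf 1$.*

**Proof.** Let $Q$ be $N\times N$. By scaling and adding a constant, assume that its elements lie in $[1,2]$. Let $k$ be the least power of two with $k\ge64N^2$, and let $U$ be the symmetric Sylvester-Hadamard matrix of order $k$. Define a block matrix $G$ by

$$G_{ii}=\tfrac12I+(Q_{ii}-\tfrac12)\mathbf 1\mathbf 1^T/k,\qquad G_{ij}=Q_{ij}U/k\quad(i\ne j).$$

The off-diagonal blocks together have norm at most $2N/\sqrt k\le\frac14$, so $G\succeq\frac14I$. Taking absolute values removes the cancellations:

$$|G|=\tfrac12I+(Q-\tfrac12I)\otimes\mathbf 1\mathbf 1^T/k.$$

Let vectors $e_{il}$, for $i\le N$ and $l\le k$, have Gram matrix $G$. Add $2N$ vectors $f_j,f_j'$ with Gram matrix $3(I+\mathbf 1\mathbf 1^T)$. Set $f_j^Te_{il}=3/k$, and set $f_j'^Te_{il}$ equal to $4/k$ if $i=j$ and $3/k$ otherwise. The matrix of these cross products has squared norm at most $32N^2/k\le\frac12$. By a Schur complement, the joint Gram matrix is positive definite. So these vectors exist and are linearly independent.

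The examples are the pairs $\pm e_{il}$ and the triples $f_j,\,f_j',\,-f_j-f_j'$. Their Gram matrix $A$ is computable in polynomial time. Any $d\in\mathcal N$ is constant on each pair and on each triple. Let $d$ be the velocity, with weight $q_{il}/2$ on each of $\pm e_{il}$.

Summing equation 2.5 over a pair gives $\rho(e_{il})\ge1$, with equality if $q_{il}>0$. Likewise, the values of $\rho$ on a triple of positive weight must sum to 3. But for any member $f$ of a triple and any example $x$,

$$|f^Tx|\ge\frac32\cdot\frac1k\sum_l|e_{1l}^Tx|.$$

Indeed, if $x$ belongs to a pair, the left side is at least $3/k$ and the average is at most $2/k$. If $x$ belongs to a triple, the corresponding bounds are $3$ and $7/k$. Hence $\rho(f)\ge\frac32$, and all triples have weight zero.

Let $p_i$ be the mean of $q_{il}$ over $l$. Then $\rho(e_{il})=q_{il}/2+((Q-\frac12I)p)_i$. Complementarity gives $q_{il}=2\max\{1-((Q-\frac12I)p)_i,0\}$, which does not depend on $l$. So $q_{il}=p_i$, and $Qp\ge\mathbf 1$ with equality on the support of $p$. With $P=\sum_ip_i>0$, the vector $\pi=p/P$ is therefore a KKT point on the simplex.

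It remains to read $\pi$ from the classifier. The values of $\rho$ on triple $j$ are $3P$, $3P+p_j$, and $6P+p_j$. The sum of $\rho\,\alpha(w)$ over the triple is 3 for every $w$. By linear independence, its margins can be varied without changing any others. The nucleolus therefore makes its three losses equal, which gives

$$f_j^Tw^\infty=1-\frac9{12+2\pi_j}.$$

Margins accurate to $\epsilon$ thus determine each $\pi_j$ to within $11\epsilon$. Set estimates of size at most $11\epsilon$ to zero, and renormalize. For $\epsilon$ small compared with $1/N$, the result is supported within the support of $\pi$ and is an $O(N\epsilon)$-approximate KKT point. ∎

## 5 Summary and Discussion

We have shown that the multiplicative updates converge to a classifier whether or not the data are separable. The matrix $A^+-A^-$ defines the problem they are asked to solve. When that problem has no solution, the matrix $A^++A^-$ determines the outcome.

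The results also bear on soft margin training, where Sha et al. (2007) clip the coefficients at an upper bound $C$. By lemma 3, from a fixed initialization the clipped and unclipped updates agree for $\Omega(C)$ iterations. If training stops at a time $t\to\infty$ with $t/C\to0$, the output tends to the nucleolus, which need not solve the soft margin problem.

Two questions remain open. Our proof gives no rate for the convergence of $w^t$. Also, the open sets in theorem 4 are built from large initial vectors, and we have not shown that almost every initialization leads to a local minimizer of the horizon problem.

## Appendix: Łojasiewicz's Inequality

For a real polynomial $\mathcal L$ and a point $y_0$, there are $\vartheta\in[\frac12,1)$ and $C$ such that

$$|\mathcal L(y)-\mathcal L(y_0)|^\vartheta\le C\|\nabla\mathcal L(y)\|$$

near $y_0$ (Łojasiewicz, 1963). Given a compact set and a number $E$, cover its intersection with $\{\mathcal L=E\}$ by finitely many such neighborhoods. Taking the largest exponent and constant gives $|\mathcal L-E|^\vartheta\le C\|\nabla\mathcal L\|$ at all points of the compact set where $|\mathcal L-E|$ is sufficiently small. This is the form used in theorem 1. The telescoping argument there is standard (see Absil, Mahony, & Andrews, 2005).
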